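# Constant-Size Lotteries for Proportional and Strategyproof-in-Expectation Cake Cutting with Piecewise Constant Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise constant valuations, Aziz and Ye gave a cake cutting algorithm that is strategyproof in expectation and always returns a robust proportional allocation. We ask how little randomness these two properties require. The earlier algorithms known to us randomize over at least $n$ allocations for $n$ agents. We present an algorithm, *PSD (Paired Serial Dictatorship)*, which shows that a constant number suffices. If breakpoints are rational and $n\ge 8$, it achieves both properties in polynomial time with a uniform lottery over three allocations. With arbitrary real breakpoints, sixteen allocations suffice for every $n$, and five suffice for $n\ge 350$. With $O(1/\delta)$ allocations, envy can also be bounded by a factor $1+\delta$. In contrast, $n$ allocations are necessary if every agent must get exactly his proportional share.

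## 1 Introduction

In cake cutting, the interval $[0,1]$ is divided among $n$ agents who value its parts differently. An allocation is *proportional* if each agent gets at least $1/n$ of his value for the cake. When agents report piecewise constant valuations, proportionality conflicts with incentives. Bu, Song and Tao [3] proved that no deterministic algorithm for two agents is both strategyproof and proportional.

Randomization removes the conflict. Chen, Lai, Parkes and Procaccia [4] and Mossel and Tamuz [7] cut the cake into $n$ pieces that everybody values equally and assign them at random. Aziz and Ye [1] designed *CMSD (Constrained Mixed Serial Dictatorship)*, which computes fractional shares of intervals and places them using random real offsets. These algorithms are strategyproof in expectation. The output of CMSD is moreover *robust proportional*: it stays proportional under any change of valuations that preserves their ordinal information.

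Aziz and Ye compare these algorithms informally by how much they randomize. In this paper we make the question quantitative: *over how many allocations must an algorithm randomize in order to be strategyproof in expectation and robust proportional?*

The natural guess is $n$. An agent can hide an interest in an arbitrarily short interval. The obvious defence is to give him every point with probability $1/n$, and doing so for all agents takes $n$ outcomes. We show that the guess is wrong, and that the number of outcomes need not grow with $n$ at all.

Our main results are as follows. Valuations are piecewise constant throughout, and all fairness guarantees hold in every outcome of the lottery.

**Theorem 1.** *For valuations with rational breakpoints and $n\ge 8$ agents, there is a polynomial-time algorithm (PSD) with three equally likely outcomes that is strategyproof in expectation and robust proportional. On the same domain, four equally likely outcomes (two fair coin flips) suffice for $n\ge 6$, and at most five outcomes suffice for every $n$.*

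**Theorem 2.** *For valuations with arbitrary real breakpoints and every $n$, there is an algorithm with at most sixteen outcomes that is strategyproof in expectation and robust proportional. For $n\ge 350$, five outcomes suffice.*

**Theorem 3.** *For valuations with arbitrary real breakpoints, every $n$ and every $\delta\in(0,1]$, there is an algorithm with at most $22/\delta$ outcomes that is strategyproof in expectation, robust proportional and robust $(1+\delta)$-envy-free.*

We complement these results with a simple lower bound, which explains why the earlier approach stops at $n$ outcomes.

**Theorem 4.** *On either domain, consider a proportional algorithm with at most $k$ outcomes that is strategyproof in expectation. At some profile, some agent with a nonzero valuation expects at least $1/k$ of his value for the whole cake. In particular, if every agent always gets exactly $1/n$ of his value, then $k\ge n$.*

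Table 1 summarizes the comparison. PSD does not guarantee the unanimity or exact symmetry of CMSD, or the exact envy-freeness of [4, 7]. We do not determine whether one or two outcomes suffice for large $n$.

| Algorithm | Restriction | Outcomes | Robust envy factor |
|---|---|---|---|
| CMSD [1] | none | a continuum | $1$ for two agents |
| Uniform rule (after [4, 7]) | none | $n$ | $1$ |
| PSD | rational breakpoints, $n\ge 8$ | $3$ | $2$ |
| PSD | $n\ge 16$ | $16$ | $2$ |
| PSD | $n\ge 350$ | $5$ | $2$ |
| PSD | $k\ge 11$, $n\ge 2k$ | $k$ | $1+8/k$ |

*Table 1. Algorithms that are strategyproof in expectation and robust proportional.*

## 2 Preliminaries

### 2.1 Cake cutting setting

A *piece* is a finite union of subintervals of $[0,1]$, and $|X|$ is the length of a piece $X$. Pieces that differ in finitely many points are identified. Each agent $i\in\{1,\dots,n\}$ has a nonnegative piecewise constant density $v_i$ and values $X$ at $V_i(X)=\int_X v_i$. His *breakpoints* are the discontinuities of $v_i$ in $(0,1)$. In the rational domain, both true and reported breakpoints are rational. Statements about running time assume rational input.

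A *top set* of $v_i$ is a piece $\{x: v_i(x)\ge c\}$ with $c>0$. An agent's *best $\ell$* of a piece $S$ is the part of $S$ of length $\ell$ obtained by taking points in decreasing order of his reported density, with ties broken from left to right. It meets each top set $U$ of his report in length $\min(\ell,|S\cap U|)$.

A finite set $P\subset(0,1)$ cuts the cake into intervals, called the *cells* of $P$.

### 2.2 Properties of allocations

An *allocation* gives disjoint pieces $X_1,\dots,X_n$ to the agents. Following [1], two densities are *ordinally equivalent* if they vanish on the same set and order the remaining points in the same way.

An allocation is *robust proportional* if $V_i'(X_i)\ge V_i'([0,1])/n$ for every $i$ and every $v_i'$ ordinally equivalent to $v_i$. It is *robust $\rho$-envy-free* if $V_i'(X_j)\le\rho V_i'(X_i)$ for all $i,j$ and all such $v_i'$.

Every such $v_i'$ is a nonnegative combination of the indicator functions of the top sets of $v_i$. The two properties therefore follow, respectively, from

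$$|X_i\cap U|\ge |U|/n\qquad\text{and}\qquad |X_j\cap U|\le\rho\,|X_i\cap U| \tag{1}$$

for all $i,j$ and all top sets $U$ of $v_i$.

### 2.3 Properties of cake cutting algorithms

An algorithm maps each profile of reports to a lottery over allocations. It has *at most $k$ outcomes* if each of these lotteries is supported on at most $k$ allocations. It satisfies a fairness property if every outcome does so with respect to the reports. It is *strategyproof in expectation* if, whatever the others report, a truthful report maximizes an agent's expected value.

## 3 A detour to multiple covers

Fix a partition of the cake into finitely many intervals, called *atoms*. Two pieces are *similar* if they meet each atom in the same length. A *$k$-cover* is a finite list of pieces, each held by some agent, whose lengths inside each atom $A$ add up to $k|A|$. The pieces may overlap.

The following procedure turns a $k$-cover into a lottery. It is the placement subroutine of CMSD with the offset restricted to $k$ values.

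> **Algorithm 1 (Rotation).**
> 1. View each atom $A$ as a circle. Partition it into arcs, one of length $|S\cap A|/k$ for each piece $S$ of the cover.
> 2. Draw a single $r\in\{0,\dots,k-1\}$ uniformly at random.
> 3. Rotate the arcs of each atom $A$ by $r|A|/k$. Give each arc to the holder of its piece.

**Lemma 1.** *Apply Algorithm 1 to a $k$-cover, and let $\mathcal S_i$ be the list of pieces held by agent $i$.*

1. *In every outcome, $|X_i\cap A|=\frac1k\sum_{S\in\mathcal S_i}|S\cap A|$ for every atom $A$.*
2. *Each piece $S$ has a similar piece $S^*$ such that $\mathbb E[W(X_i)]=\frac1k\sum_{S\in\mathcal S_i}W(S^*)$ for every valuation $W$.*

For example, let the atoms be the cells of the reported breakpoints, let $k=n$, and let every agent hold the whole cake. We call this the *uniform rule*. By Lemma 1, each outcome gives each agent $1/n$ of each atom, and expected values do not depend on the reports. The rule is thus robust proportional, robust $1$-envy-free and strategyproof in expectation.

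## 4 PSD — Paired Serial Dictatorship

When $k$ is much smaller than $n$, an agent holds only a small part of the cake, and he may lie in order to move $S^*$ to a place he likes. To prevent this, we offer him the best piece from a family that he cannot influence and that is closed under similarity.

These choices unbalance the cover. The imbalance can be passed to agents who are indifferent in the region concerned. But then an agent may pretend to be indifferent in order to receive it. Offering him a wider choice removes that incentive, and creates a new imbalance.

PSD ends this regress by pairing the agents. The wider choice of an agent is supplied entirely by his partner, who is compensated by a choice of his own. The reports of the agents outside the pair fix the terms on which both choose.

### 4.1 Marks and cells

Divide the agents in advance into $m=\lfloor n/2\rfloor$ pairs and, if $n$ is odd, one singleton. These are the *groups*. A *marking scheme* specifies two things.

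- Each agent $i$ has a finite set $D_i\subset(0,1)$ of *marks*. It contains his reported breakpoints and depends only on his report. We write $P_G$ for the set of marks of the agents outside a group $G$.
- Each pair $H$ has a set $Q_H\subseteq P_H$ that depends only on the reports outside $H$.

The *atoms* are the cells of $\bigcup_i D_i$. The *fine cells* of a group $G$ are the cells of $P_G$. The *coarse cells* of a pair $H$ are the cells of $Q_H$. Each coarse cell of $H$ is a union of fine cells of $H$, and each fine cell is a union of atoms.

An agent is *flat* on an interval if he has no mark in its interior. His report is then constant on it. A pair is *idle* on one of its coarse cells if both members are flat on it.

A fine cell of $G$ is *split* if it is not an atom. The marks in its interior belong only to members of $G$, so a split cell determines its group. A pair *can absorb* a split cell $I$ if it is idle on a coarse cell that contains $I$. Let $R_I$ be the number of pairs that can absorb $I$.

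A marking scheme has *parameters* $(\omega,R)$ if, at every profile, each atom lies in at most $\omega$ split cells and $R_I\ge R$ for each split cell $I$. Here $\omega\ge 1$. Section 5 constructs two such schemes.

For the rest of this section, fix a scheme, an integer $1\le k\le n$ and a rational $\varepsilon\in(0,1]$ with

$$\varepsilon R\ \ge\ \omega\cdot\max\Big(1,\ \frac nk-1\Big). \tag{2}$$

Put $\alpha=k/(2n)$, so that $2\alpha\le 1$.

### 4.2 Rounds

Fix a pair $H$ and a coarse cell $J$ of $H$. In this subsection, $I$ ranges over the fine cells of $H$ inside $J$. A piece $S\subseteq J$ is *admissible* if

$$|S|=\alpha|J|\qquad\text{and}\qquad(1-\varepsilon)\alpha|I|\le|S\cap I|\le(1+\varepsilon)\alpha|I|\quad\text{for all }I.$$

A *round* is a serial dictatorship in which one member of $H$ leads and the other follows.

> **Algorithm 2 (A round on $J$ led by agent $i$).** Let $K$ range over the cells of $P_H\cup D_i$ inside $J$.
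> 1. The leader takes his best $(1-\varepsilon)\alpha|I|$ of each $I$. His next best $2\varepsilon\alpha|I|$ of $I$ is *optional*. He also takes his best $\varepsilon\alpha|J|$ of the union of the optional parts. Call the resulting piece $L$.
> 2. The follower's best $|K|-|L\cap K|$ of each $K$ is *available*. In each $I$, he takes his best $2\alpha|I|-|L\cap I|$ of the available part. Call the resulting piece $F$.
> 3. Let $L'$ consist of the leftmost length $|L\cap K|$ of $K\setminus F$, for each $K$. The leader holds $L'$ and the follower holds $F$.

A piece $T\subseteq J$ is a *reply* to the leader if

$$|T\cap K|\le|K|-|L\cap K|\ \text{ for all }K,\qquad |T\cap I|=2\alpha|I|-|L\cap I|\ \text{ for all }I.$$

The family of admissible pieces depends on neither member's report. The family of replies does not depend on the follower's report.

For a piece $U$, let

$$M_J(U)=\sum_I\min\big(2\alpha|I|,\ |U\cap I|\big).$$

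**Lemma 2.** *A round is well-defined and has the following properties.*

1. *The piece $L'$ is admissible, $F$ is a reply, and every reply is admissible. The pieces $L'$ and $F$ are disjoint and together take length $2\alpha|I|$ from each $I$.*
2. *For every top set $U$ of the leader's report, $L'$ maximizes $|S\cap U|$ over admissible pieces $S$. For every top set $U$ of the follower's report, $F$ maximizes $|T\cap U|$ over replies $T$.*
3. *For every piece $U$, there are an admissible piece $S$ and a reply $T$ with $|S\cap U|+|T\cap U|\ge M_J(U)$.*

### 4.3 The algorithm

> **Algorithm 3 (PSD).**
> 1. For each pair $H$ and each coarse cell $J$ on which $H$ is not idle, play two rounds on $J$. If neither member is flat on $J$, each leads once. Otherwise the member who is not flat leads twice.
> 2. The singleton, if there is one, holds his best $2\alpha|I|$ of each of his fine cells $I$.
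> 3. For each split cell $I$ and each atom $A\subseteq I$, compute the *excess*
> $$e(I,A)=\sum_{S}|S\cap A|-2\alpha\, n_G|A|.$$
> Here $G$ is the group of $I$, $n_G\in\{1,2\}$ is its size, and $S$ ranges over the pieces its members hold after steps 1 and 2.
> 4. For each pair $H$ and each coarse cell $J$ on which $H$ is idle, let each member hold two pieces in $J$. Each of these pieces meets every atom $A\subseteq J$ in length
> $$q_H(A)=\alpha|A|-\frac14\sum_I\frac{e(I,A)}{R_I}.$$
> The sum is over the split cells $I\supseteq A$ that $H$ can absorb.
> 5. Apply Algorithm 1 to the pieces held.

**Proposition 1.** *Under condition (2), PSD is well-defined. The pieces in step 4 are admissible, and the pieces held form a $k$-cover.*

**Proposition 2.** *Under condition (2), PSD is robust proportional and robust $(1+\varepsilon)$-envy-free.*

**Proposition 3.** *Under condition (2), PSD is strategyproof in expectation.*

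## 5 Marking schemes

If almost all pairs can absorb each split cell, then $R$ is close to $n/2$. For $\varepsilon=1$ and large $n$, condition (2) then holds as soon as $k>2\omega$. We obtain $\omega=1$ for rational breakpoints and $\omega=2$ in general.

### 5.1 Rational breakpoints

Consider the infinite binary tree of intervals whose root, at depth $0$, is $[0,1]$. Each node is divided into its two children at a *pivot*. At even depth the pivot is the midpoint. At odd depth it is the leftmost interior rational of least denominator.

Agent $i$ *visits* a node if one of his reported breakpoints lies in its interior. A group visits a node if one of its members does. In the *tree scheme*:

- $D_i$ consists of the pivots of the nodes that $i$ visits;
- $Q_H$ consists of the pivots of the nodes visited by at least two groups other than $H$.

**Proposition 4.** *For rational breakpoints, the tree scheme is a marking scheme with parameters $(1,\,m-2)$. It can be computed in polynomial time.*

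**Example (Illustration of PSD).** Let $n=6$, $k=3$ and $\varepsilon=1$. Condition (2) holds and $\alpha=1/4$. Suppose agents 1 and 2 report a higher density on $A_1=[0,1/2]$ than on $A_2=[1/2,1]$, with no other breakpoint. The other agents report constant densities.

The whole cake is a split cell of the pair $\{1,2\}$. In each round, both members take length $1/4$ of $A_1$. The excess is $1/2$ on $A_1$ and $-1/2$ on $A_2$. Both other pairs absorb it, so $q_H(A_1)=1/16$ and $q_H(A_2)=3/16$. In every outcome, agents 1 and 2 each get length $1/6$ of $A_1$. Every other agent gets length $1/24$ of $A_1$ and $1/8$ of $A_2$.

Now suppose agent 3 really has a single breakpoint at $1/2$ and prefers $A_2$. His constant report earned him length $1/8$ of $A_2$, more than the equal share $1/12$. If he tells the truth, he leads both rounds against agent 4 and gets length $1/6$ of $A_2$, which is better still.

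### 5.2 Arbitrary breakpoints

Divide the $m$ pairs in advance into $b\ge2$ *blocks* whose sizes differ by at most one. In the *block scheme*:

- $D_i$ is the set of reported breakpoints of $i$;
- $Q_H$ consists of the marks of the other pairs in the block of $H$.

**Proposition 5.** *The block scheme is a marking scheme with parameters $\big(2,\ m-\lceil m/b\rceil-2(b-1)\big)$.*

Theorems 1–3 follow by checking condition (2) for these schemes.

## 6 Impossibility results

Theorem 4 shows that small lotteries require some generosity: at some profile, an agent must expect at least $n/k$ times his proportional share. PSD meets this bound within a factor of two. Indeed, the pieces $S^*$ of any one agent cover each point at most twice, so by Lemma 1 he never expects more than $2/k$ of his value for the cake.

PSD also treats agents differently according to a fixed pairing. Some asymmetry is unavoidable.

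**Proposition 6.** *Suppose a proportional algorithm with at most $k$ outcomes gives each point with equal probability to agents with equal reports. Then $k\ge n$.*

## 7 Related work and discussion

The closest results are the algorithms of Chen et al. [4], Mossel and Tamuz [7], and Aziz and Ye [1]. The first two use a random permutation of the agents. Cyclic shifts serve equally well, which gives the uniform rule of Section 3. We know of no earlier algorithm for piecewise constant valuations that is proportional and strategyproof in expectation with fewer than $n$ outcomes.

For $n=2$, the impossibility of Bu, Song and Tao [3] shows that the optimal number of outcomes is two. For $n\ge3$, we do not know whether a deterministic algorithm exists. For indivisible goods and two agents, Babaioff, Feige and Manaker Morag [2] give a truthful-in-expectation mechanism that is supported on two allocations and has an ex post maximin-share guarantee.

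Several ingredients of PSD come from earlier work. Serial choice under a length constraint and the rotation of shares are taken from [1]. That paper also observes that randomness is unnecessary when the breakpoints are public. The discrete rotation is essentially McNaughton's wrap-around rule [6]. The two rounds of a pair are in the spirit of the pairwise exchange mechanisms of Shende and Purohit [8]. Letting some agents' reports set the terms for others is familiar from random sampling auctions [5]. Our contribution is the use of two scales of cells, so that a pair's coarse choices cancel within the pair while its fine choices are absorbed by pairs that are indifferent to them.

## 8 Conclusion

For piecewise constant valuations, strategyproofness in expectation and robust proportionality can be achieved by lotteries whose size does not depend on the number of agents. Two questions remain open. Does a single coin flip suffice for large $n$? Can a constant number of outcomes be combined with exact envy-freeness, or with unanimity?

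## Appendix

### Proof of Theorem 1

Use the tree scheme with $\varepsilon=1$. By Propositions 1–4, it suffices to check that $m-2\ge\max(1,n/k-1)$.

For $k=3$ and $n=8$, this reads $2\ge5/3$. For $k=3$ and $n\ge9$, we have $m-2\ge(n-5)/2\ge n/3-1\ge 1$. The condition then also holds for $k=4$ and $n\ge8$. For $k=4$ and $n\in\{6,7\}$, both sides equal $1$. For $n\le5$, use the uniform rule.

By Proposition 4, there are polynomially many atoms, with endpoints of polynomial bit length. Each round consists of a constant number of greedy selections, which require only sorting and summing lengths. Steps 2–5 of PSD use one more selection and explicit rational formulas. Hence PSD runs in polynomial time. ∎

### Proof of Theorem 2

For $n<16$, use the uniform rule. Otherwise use the block scheme with $\varepsilon=1$, and apply Propositions 1–3 and 5.

For $b=2$ we have $R=\lfloor n/4\rfloor-2$. For $n\ge16$ this is at least $\max(2,\,n/8-2)$, which is condition (2) for $k=16$.

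For $b=10$ we have $R\ge0.9(m-1)-18\ge0.45n-19.35$. For $n\ge350$ this is at least $0.4n-2$, which is condition (2) for $k=5$. ∎

### Proof of Theorem 3

Let $k\ge11$ and $n\ge2k$. Use the block scheme with $b=2$ and $\varepsilon=8/k$. Then $R\ge(n-11)/4\ge(n-k)/4$, so $\varepsilon R\ge2(n/k-1)$. Since $n/k-1\ge1$, condition (2) holds and Propositions 1–3 apply.

Given $\delta$, take $k=\max(11,\lceil8/\delta\rceil)$, so that $\varepsilon\le\delta$. Use PSD if $n\ge2k$ and the uniform rule otherwise. In both cases there are at most $2k\le22/\delta$ outcomes. ∎

### Proof of Theorem 4

We adapt the argument of [7, Theorem 2.3]. Let all agents report the density $1$. Some outcome has probability at least $1/k$. By proportionality, agent 1's piece in that outcome contains an interval $S$ of positive length with rational endpoints.

Now let agent 1's true density be the indicator of $S$. Reporting the density $1$ gives him expected value at least $|S|/k$. By strategyproofness in expectation, so does the truthful report. If the truthful report gives him exactly $|S|/n$, then $k\ge n$. ∎

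### Proof of Lemma 1

The arc lengths in an atom $A$ add up to $|A|$, so the arcs exist. Rotation preserves their lengths, which gives part 1.

The arc of $S$ in $A$ has length at most $|A|/k$. Its $k$ rotations are therefore disjoint, and their union has length $|S\cap A|$. Let $S^*$ be the union of these rotations over all atoms. Then $S^*$ is similar to $S$. A point of $S^*$ lies in the rotated arc of $S$ for exactly one value of $r$, and any other point does so for none. Summing over the pieces in $\mathcal S_i$ gives part 2. ∎

### Proof of Lemma 2

Write $l_I=(1-\varepsilon)\alpha|I|$, $h_I=(1+\varepsilon)\alpha|I|$ and $\lambda_I=|L\cap I|$. For a piece $U$, write $u_I=|U\cap I|$.

*Well-definedness and part 1.* Step 1 is possible because $h_I\le|I|$ and the optional parts have total length $2\varepsilon\alpha|J|$. It gives $l_I\le\lambda_I\le h_I$ and $|L|=\alpha|J|$, so $L$ is admissible.

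The available part of $I$ has length $|I|-\lambda_I\ge2\alpha|I|-\lambda_I\ge0$. Hence step 2 is possible and $F$ is a reply. In particular $|K\setminus F|\ge|L\cap K|$, so step 3 is possible. That step preserves the leader's length in each $K$, and therefore in each $I$.

Finally, $l_I+h_I=2\alpha|I|$. A reply thus meets $I$ in a length between $l_I$ and $h_I$, and its total length is $\alpha|J|$. So it is admissible.

*Part 2, the leader.* Let $U$ be a top set of the leader. His best $l_I$ of $I$ meets $U$ in length $\min(u_I,l_I)$. The optional part of $I$ meets $U$ in length $o_I=\min(u_I,h_I)-\min(u_I,l_I)$. Therefore

$$|L\cap U|=\sum_I\min(u_I,l_I)+\min\Big(\varepsilon\alpha|J|,\ \sum_Io_I\Big).$$

Let $S$ be admissible and put $s_I=|S\cap I|$. Then $|S\cap U|\le\sum_I\min(u_I,s_I)$. The difference $\min(u_I,s_I)-\min(u_I,l_I)$ is at most $o_I$, and also at most $s_I-l_I$. Since $\sum_I(s_I-l_I)=\varepsilon\alpha|J|$, we get $|S\cap U|\le|L\cap U|$. As $U\cap J$ is a union of cells $K$, we have $|L'\cap U|=|L\cap U|$.

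*Part 2, the follower.* For every piece $U$, every reply $T$ satisfies

$$|T\cap U\cap I|\le\min\Big(2\alpha|I|-\lambda_I,\ \sum_{K\subseteq I}\min\big(|U\cap K|,\ |K|-|L\cap K|\big)\Big). \tag{3}$$

If $U$ is a top set of the follower, the inner sum is exactly the length in which the available part of $I$ meets $U$. So $F$ attains equality in (3) for every $I$.

*Part 3.* Let $S$ take length $\lambda_I$ from each $I$, using points of $U$ first. Then $S$ is admissible and $|S\cap U\cap I|=\min(\lambda_I,u_I)$.

Let $T$ be the reply that step 2 produces for a follower whose density is the indicator of $U$. It attains equality in (3). Each term of the inner sum is at least $|U\cap K|-|L\cap K|$, so that sum is at least $u_I-\lambda_I$.

If $u_I\le\lambda_I$, then $S$ alone contributes $u_I$ in $I$. Otherwise $S$ and $T$ together contribute at least

$$\lambda_I+\min(2\alpha|I|-\lambda_I,\ u_I-\lambda_I)=\min(2\alpha|I|,u_I).$$

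Summing over $I$ proves the claim. ∎

### Proof of Proposition 1

*The excesses.* Let $I$ be a split cell of $G$. If $G$ is a pair, it is not idle on its coarse cell containing $I$, so it plays two rounds there. By Lemma 2(1), or by step 2 if $G$ is the singleton, the pieces of $G$ have total length $2\alpha n_G|I|$ in $I$. Hence

$$\sum_{A\subseteq I}e(I,A)=0. \tag{4}$$

The two pieces of a round are disjoint, so a pair holds total length at most $2|A|$ in an atom $A\subseteq I$. The singleton holds at most $|A|$. Thus

$$-2\alpha n_G|A|\le e(I,A)\le(1-2\alpha)n_G|A|.$$

Since $n_G\le2$ and $1-2\alpha=2\alpha(n/k-1)$,

$$|e(I,A)|\le4\alpha\max(1,\ n/k-1)\,|A|. \tag{5}$$

*Step 4.* Let $H$ be idle on $J$. The sum defining $q_H(A)$ has at most $\omega$ terms, each with $R_I\ge R>0$. By (5) and (2),

$$\big|\,q_H(A)-\alpha|A|\,\big|\le\frac{\omega}{R}\,\alpha\max(1,\ n/k-1)\,|A|\le\varepsilon\alpha|A|.$$

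So $0\le q_H(A)\le|A|$, and the pieces of step 4 exist. Summing over the atoms of a fine cell gives the bounds required for admissibility.

Every split cell that occurs in the sum for an atom of $J$ lies entirely in $J$, because $H$ can absorb it. So (4) gives $\sum_{A\subseteq J}q_H(A)=\alpha|J|$. The pieces are therefore admissible.

*The cover.* Fix an atom $A$ and consider the total length that each group holds in it.

- A pair that is idle on its coarse cell containing $A$ holds $4\alpha|A|-\sum_I e(I,A)/R_I$, summed over the split cells $I\supseteq A$ that it can absorb.
- Any other group $G$ holds $2\alpha n_G|A|+e(I,A)$ if its fine cell $I\supseteq A$ is split. Otherwise that fine cell is $A$ itself, and $G$ holds $2\alpha n_G|A|$.

Each excess $e(I,A)$ is added once and is subtracted in $R_I$ equal parts. The total is $2\alpha n|A|=k|A|$. ∎

### Proof of Proposition 2

Let $U$ be a top set of agent $i$'s report. For each agent $j$, let $t_j$ be the sum of $|S\cap U|$ over the pieces $S$ that $j$ holds. Since $U$ is a union of atoms, Lemma 1(1) gives $|X_j\cap U|=t_j/k$ in every outcome. As $2\alpha/k=1/n$, by (1) it suffices to show that

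$$t_i\ge2\alpha|U|\qquad\text{and}\qquad t_j\le(1+\varepsilon)t_i\ \text{ for all } j.$$

We use the inequality $\min(2\alpha|I|,|U\cap I|)\ge2\alpha|U\cap I|$, which holds because $2\alpha\le1$.

*Proportionality.* If $i$ is the singleton, then $t_i=\sum_I\min(2\alpha|I|,|U\cap I|)\ge2\alpha|U|$.

Let $i$ belong to a pair, and let $J$ be a coarse cell of that pair. We claim that the two pieces of $i$ in $J$ contribute at least $M_J(U)$ to $t_i$.

If $i$ is flat on $J$, then $U\cap J$ is empty or equal to $J$. His two pieces are admissible, so they contribute exactly $M_J(U)$.

If $i$ is not flat on $J$, he leads a round. By Lemma 2(2), one of his pieces maximizes the length in $U$ over admissible pieces. The other maximizes it either over the replies to his partner, or over all admissible pieces, which include all replies. In both cases Lemma 2(3) proves the claim.

Summing over $J$ gives $t_i\ge\sum_JM_J(U)\ge2\alpha|U|$.

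*Envy towards the partner $j$.* By Lemma 2(1), the two pieces of a round on $J$ together meet $U$ in length at most $M_J(U)$. If the pair is idle on $J$, then $U\cap J$ is empty or equal to $J$, and its four admissible pieces contribute exactly $2M_J(U)$. Hence $t_i+t_j\le2\sum_JM_J(U)\le2t_i$, and so $t_j\le t_i$.

*Envy towards an agent $j$ of another group $G$.* Since $D_i\subseteq P_G$, the set $U$ is a union of fine cells of $G$. Agent $j$ holds total length at most $2(1+\varepsilon)\alpha|I|$ in each such cell $I$. Hence $t_j\le2(1+\varepsilon)\alpha|U|\le(1+\varepsilon)t_i$. ∎

### Proof of Proposition 3

Fix agent $i$, his true valuation $V_i$, and all other reports. By Lemma 1(2), under any report his expected value is $\frac1k\sum_S V_i(S^*)$. Here $S$ ranges over the pieces he holds, and $S^*$ is similar to $S$ with respect to the atoms of the reported profile.

Suppose $i$ is the singleton. His fine cells do not depend on his report, and under every report they are unions of atoms. So his piece $S^*$ in a fine cell $I$ always has length $2\alpha|I|$. Under the truthful report, $S$ is a most valuable piece of that length. Moreover $V_i(S^*)=V_i(S)$, because $v_i$ is then constant on atoms. So truth-telling is optimal.

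Now let $i$ belong to the pair $H=\{i,j\}$. The fine and coarse cells of $H$ do not depend on $i$'s report, so we can treat each coarse cell $J$ separately. Let $\mathcal C$ be the family of admissible pieces in $J$. Let $\mathcal F=\mathcal C$ if $j$ is flat on $J$, and let $\mathcal F$ be the family of replies to $j$ otherwise. Neither family depends on $i$'s report, and $\mathcal F\subseteq\mathcal C$.

*Under any report, one of $i$'s two pieces in $J$ lies in $\mathcal C$ and the other lies in $\mathcal F$.* There are three cases, according to the reported marks.

- If $j$ is flat on $J$, then $i$ leads twice or the pair is idle. By Lemma 2(1) and Proposition 1, both pieces are in $\mathcal C=\mathcal F$.
- If neither agent is flat, then $i$ holds one admissible piece and one reply to $j$.
- If only $i$ is flat, then he holds two replies to $j$, and $\mathcal F\subseteq\mathcal C$.

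Membership in $\mathcal C$ or $\mathcal F$ depends only on the lengths in which a piece meets the cells of $P_H\cup D_j$. Under every report of $i$, these cells are unions of atoms. So the similar pieces $S^*$ lie in the same families. The contribution of $J$ to $i$'s expected value is therefore at most

$$\frac1k\Big(\sup_{S\in\mathcal C}V_i(S)+\sup_{T\in\mathcal F}V_i(T)\Big). \tag{6}$$

*The truthful report attains (6).* Under this report $v_i$ is constant on atoms, so $V_i(S^*)=V_i(S)$.

If $i$ is flat on $J$, all admissible pieces have the same value to him, and (6) is attained.

If he is not flat, he leads one round. In the other round he leads if $j$ is flat, and follows $j$ otherwise. By Lemma 2(2), his two pieces maximize the length in every top set of $v_i$ over $\mathcal C$ and over $\mathcal F$, respectively. Since $v_i$ is a nonnegative combination of the indicators of its top sets, they also maximize $V_i$.

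Summing over the coarse cells completes the proof. ∎

### Proof of Proposition 4

*Size.* Let $p$ be a breakpoint with denominator $q$. The nodes that contain $p$ in their interior form a path from the root. Along this path, the length at least halves every two steps.

Any other rational with denominator at most $q$ is at distance at least $1/q^2$ from $p$. So a node of the path that has odd depth and length below $1/q^2$ has pivot $p$, and the path ends there. Thus the path has $O(\log q)$ nodes. Its last node has pivot $p$, so $p$ is a mark.

Each pivot on the path either has denominator at most $q$ or is the midpoint of two earlier endpoints. It therefore has $O(\log^2q)$ bits. A rational of least denominator in an interval can be found in polynomial time by continued fractions.

Clearly $Q_H\subseteq P_H$, and $Q_H$ depends only on the reports outside $H$. So the tree scheme is a marking scheme that can be computed in polynomial time.

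*Cells are nodes.* Let $\mathcal T$ be a finite set of nodes that is closed under taking parents. The cells of its pivots are the nodes outside $\mathcal T$ whose parent is in $\mathcal T$, or just the root if $\mathcal T$ is empty. Whoever visits a node also visits its parent, so this description applies to atoms, fine cells and coarse cells. For the same reason, an agent is flat on a node exactly when he does not visit it.

*The bound $\omega=1$.* Let an atom $A$ lie in a split cell $I$ of $G$. Then $I$ is a proper ancestor of $A$. The pivot of the parent of $A$ is a mark in the interior of $I$, so it belongs only to members of $G$. Hence $A$ determines $G$, and therefore $I$.

*The bound $R=m-2$.* A split cell $I$ of $G$ is a node visited by $G$ and by no other group.

If $I$ is the root, then $Q_H$ is empty for every pair $H\ne G$, and every such pair can absorb $I$.

Otherwise, since $I$ is a fine cell of $G$, its parent is visited by some group $G'\ne G$. The parent is also visited by $G$. Let $H$ be any pair other than $G$ and $G'$. The parent of $I$ is visited by at least two groups other than $H$, while $I$ is visited by only one. So $I$ is a coarse cell of $H$. As $H$ does not visit $I$, it is idle on $I$ and can absorb it. There are at least $m-2$ such pairs. ∎

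### Proof of Proposition 5

The requirements of a marking scheme hold by construction.

Let an atom $A$ lie in a split cell $I$ of $G$. Some endpoint of $A$ is interior to $I$, and this endpoint is marked only by members of $G$. Since $A$ has two endpoints, it lies in at most two split cells.

Next, let $I$ be a split cell of $G$, and let $B$ be a block that does not contain $G$. No mark of $B$ is interior to $I$, so $I$ lies in a cell $J$ of the set of all marks of $B$. For each endpoint of $J$ other than $0$ and $1$, select one pair of $B$ that marks it. Every unselected pair of $B$ has $J$ as a coarse cell and is idle on it. So all but at most two pairs of $B$ can absorb $I$.

We can choose $b-1$ blocks that do not contain $G$. Together they contain at least $m-\lceil m/b\rceil$ pairs, which gives the stated bound. ∎

### Proof of Proposition 6

Let all agents report the density $1$. By proportionality, agent 1 gets the points of some interval with positive probability. By assumption, so does every other agent. Apart from finitely many endpoints, an outcome gives each point to at most one agent. Hence there are at least $n$ outcomes. ∎
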